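# The exact minimax risk of Nyström subsampling in regression and ranking problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nyström subsampling confines a kernel method to the span of a few kernel sections. The existing theory gives conditions on the subsample that suffice to keep the order of the learning rate. We determine how much accuracy is lost, including the leading constant. For least squares regression and ranking under general source conditions, we show that the minimax risk over a Nyström space is, under mild assumptions, given by Pinsker's variational formula with one added constraint. This yields a sharp threshold: subsampling is asymptotically free up to a critical approximation error, and has an explicit price beyond it. The estimator attaining the formula uses neither the index function nor the noise level, and needs no choice of qualification.

## 1. Introduction

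For large training sets, kernel methods are often restricted to a space $V=\operatorname{span}\{K(\cdot,\tilde x_1),\dots,K(\cdot,\tilde x_m)\}$, whose $m$ centers are selected among the $n$ inputs. The question is what this restriction costs in accuracy.

Rudi, Camoriano and Rosasco [16] treated it for Tikhonov regularization and Hölder source conditions. Myleiko, Pereverzyev Jr. and Solodky [12] passed to general index functions $\varphi$, to schemes of high qualification, and to ranking. Their main result [12, Theorem 3] bounds the excess risk by a multiple of $\alpha\varphi^2(\alpha)$, where $\alpha\varphi(\alpha)=n^{-1/2}$. It assumes that $\varphi$ is known, is a product of a Lipschitz and an operator monotone function, and is covered by the qualification. It also assumes that the projection error $\Delta$ of $V$ is at most $\varphi(\alpha)$.

Lin and Cevher [8] obtained capacity-dependent Hölder rates and, for smooth targets, relaxed the last requirement to $\Delta^2=O(\sqrt\alpha\varphi(\alpha))$. Low smoothness was studied in [9]. Wang and Wang [17] recently treated general source conditions, embedding assumptions and Sobolev norms. These results describe the risk up to constant or logarithmic factors, and their conditions on the subsample are only sufficient.

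Our aim is to find the risk itself. Let $t_j$ be the eigenvalues of the kernel operator, $a_j=\sqrt{t_j}\varphi(t_j)$, and $\sigma^2$ the noise variance. Let $d_n$ be the largest root mean square distance from an admissible target to $V$. We prove that the minimax risk of estimators with values in $V$ is asymptotically

$$\mathcal R_n(d_n)=\min_{\mu\ge d_n}\Big\{\mu^2+\frac{\sigma^2}{n}\sum_j\Big(1-\frac{\mu}{a_j}\Big)_+^2\Big\}.\tag{1}$$

The lower bound holds for every subsampling rule that ignores the outputs. For the matching upper bound, the only requirement on $V$ is that $\Delta^2$ be small relative to the regularization level. Without it, the formula remains correct within a factor of two.

By (1), the subsampling error and the regularization bias combine through their maximum. Hence the centers may produce an error of the same order as the whole risk without changing its leading constant. This gives a necessary and sufficient condition in place of the conditions in [8, 12, 17], for each kernel and input distribution. As in [12], the target belongs to the reproducing kernel Hilbert space. We do not treat the misspecified case.

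Without the constraint, (1) is Pinsker's formula [14], established for inner product kernels on spheres in [10]. A version under a bit budget appears in [18], and the exact in-sample risk of spectrally truncated kernel ridge regression in [1]. To our knowledge, no version for Nyström spaces has been published. Our filter adapts the block shrinkage of Efromovich and Pinsker [5] and of Cavalier and Tsybakov [4]. The use of the van Trees inequality for Pinsker bounds follows [2].

Section 2 fixes the setting. Section 3 proves an oracle inequality for a Nyström method with a data-driven filter. Section 4 contains the main theorem, its consequences and two examples.

## 2. Problem Settings

Let $(x_i,y_i)$, $i\le n$, be drawn independently from $\rho$, with marginal $\rho_X$ and regression function $f_\rho$. Let $K$ be a measurable kernel with $K(x,x)\le1$ and separable reproducing kernel Hilbert space $(\mathcal H,\|\cdot\|)$. Put $K_x=K(\cdot,x)$ and $T=\int\langle\cdot,K_x\rangle K_x\,d\rho_X$. Then $|u(x)|\le\|u\|$, and the $L_2(\rho_X)$ norm is $\|u\|_\rho=\|T^{1/2}u\|$.

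We assume that $T$ has infinitely many positive eigenvalues $t_1\ge t_2\ge\dots$, with orthonormal eigenvectors $e_j$. We equip $\mathbb R^n$ with $\langle\mathbf a,\mathbf b\rangle_n=n^{-1}\sum a_ib_i$, and write $Su=(u(x_i))_{i\le n}$ and $\hat T=S^*S$.

Following [12], we handle both problems with the operator $T$. The target $f$, the data vector $\mathbf U$ and the error seminorms are as follows.

- **Regression:** $f=f_\rho$, $\mathbf U=(y_i)$, $\|u\|_*=\|u\|_\rho$ and $\|u\|_{*,n}=\|Su\|_n$. The excess risk of $g$ is $\|g-f\|_*^2$.
- **Ranking:** $f=f_\rho-\int f_\rho\,d\rho_X$, $\mathbf U=(y_i-\bar y)$, $\|u\|_*=\min_c\|u-c\|_\rho$ and $\|u\|_{*,n}=\min_c\|Su-c\mathbf 1\|_n$. For the loss $(y-y'-g(x)+g(x'))^2$, the excess risk is $2\|g-f\|_*^2$.

The noise $\xi=y-f_\rho(x)$ satisfies

$$\mathbb E[\xi^2\mid x]\le\sigma^2,\qquad \mathbb E[\exp(\xi^2/B^2)\mid x]\le2,\tag{2}$$

where $B\ge3\sigma>0$. This includes Gaussian noise and all outputs with $|y|\le\sigma$.

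An index function $\varphi$ is continuous, nondecreasing and vanishes exactly at $0$. We take it constant on $[1,\infty)$ and put

$$W=\{\varphi(T)v:\|v\|\le1\},\qquad \psi(t)=\sqrt t\,\varphi(t),\qquad a_j=\psi(t_j).$$

Let $\mathcal M$ be the set of all $\rho$ with the given marginal that satisfy (2) and $f\in W$. The corresponding targets are called admissible. Our upper bounds use **one** of two conditions.

- **(A)** Some finite qualification covers $\varphi$, that is, $t^p/\varphi(t)$ is nondecreasing for some $p$.
- **(B)** The function $M(t)=\#\{j:t_j>t\}$ satisfies $\lim_{q\downarrow1}\limsup_{t\to0}M(t/q)/M(t)=1$.

Condition (A) is assumed in [12] and allows any spectrum. Condition (B) holds, for instance, when $t_j\sim cj^{-b}$, and allows any $\varphi$, such as $e^{-1/t}$.

A *subsampling rule* selects the centers of $V=V_n$ using the inputs and independent randomization, but not the outputs. Plain (uniform) subsampling, leverage score subsampling and deterministic centers are examples. We write $\Delta(V)=\|T^{1/2}(I-P_V)\|$, where $P_V$ is the orthogonal projector in $\mathcal H$.

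For a sequence $\eta=\eta_n\in[0,1]$, we measure errors by

$$\|u\|_\eta^2=\|u\|_*^2+\eta\|u\|^2.$$

The choice $\eta=0$ gives the excess risk. A small positive value, such as $\eta_n=n^{-1}\log^2n$, will let us dispense with knowledge of $\rho_X$. Define

$$D(u)=\Big(\mathbb E\min_{g\in V}\|u-g\|_\eta^2\Big)^{1/2},\qquad d_n=\sup\{D(f):f\text{ admissible}\}.\tag{3}$$

Note that $D$ is a seminorm. Further, let

$$F_n(\mu)=\frac{\sigma^2}{n}\sum_j\Big(1-\frac\mu{a_j}\Big)_+^2,\qquad \mathcal R_n(d)=\min_{\mu\ge d}\{\mu^2+F_n(\mu)\}.\tag{4}$$

On $(0,\infty)$ the function $F_n$ is convex, nonincreasing and continuously differentiable, and it tends to infinity at $0$. Let $\mu_n>0$ be the minimizer for $d=0$. For general $d$ the minimizer is $\max\{d,\mu_n\}$. Strong convexity of the objective and monotonicity of $F_n$ give

$$(d-\mu_n)_+^2\le\mathcal R_n(d)-\mathcal R_n(0)\le(d^2-\mu_n^2)_+.\tag{5}$$

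Clearly $\mathcal R_n(0)\to0$. Also $n\mathcal R_n(0)\to\infty$, because $nF_n(\mu)\ge\sigma^2j/4$ for $\mu\le a_j/2$.

Below, $C_0$ denotes absolute constants. Constants $C$ may depend on the fixed parameters, but not on $n$, on the confidence parameter $\delta$, or on $\rho\in\mathcal M$. We write $\ell=\log(3/\delta)$. The following inequalities are known.

**Proposition 1.**

(a) [13] *Let $\chi_i$ be i.i.d. vectors in a Hilbert space with $\|\chi_i\|\le L$ and $\mathbb E\|\chi_i\|^2\le v^2$. For $s\ge2$,*

$$\Big(\mathbb E\Big\|\frac1n\sum_i\chi_i-\mathbb E\chi_1\Big\|^s\Big)^{1/s}\le C_0\big(v\sqrt{s/n}+Ls/n\big).$$

(b) (Hanson–Wright and Hoeffding; see [15]) *Let $\xi_i$ be independent and centered, with $\mathbb E\exp(\xi_i^2/B^2)\le2$. For a matrix $Q$, a vector $\mathbf a$ and $s\ge1$, each of the bounds*

$$|\xi^\top Q\xi-\mathbb E\,\xi^\top Q\xi|\le C_0B^2(\|Q\|_F\sqrt s+\|Q\|s),\qquad |\mathbf a^\top\xi|\le C_0B|\mathbf a|\sqrt s$$

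*holds with confidence $1-e^{-s}$. Here $|\cdot|$ is the Euclidean norm.*

(c) *Let $\gamma,\tau\in(0,1]$ and $n\tau\ge C_0\gamma^{-2}\log(3n/\delta)$. With confidence $1-\delta$, for all $u\in\mathcal H$ and $|c|\le\|u\|$,*

$$\big|\|Su-c\mathbf 1\|_n^2-\|u-c\|_\rho^2\big|\le\gamma\big(\|u-c\|_\rho^2+\tau\|u\|^2\big).\tag{6}$$

Part (c) is the operator Bernstein inequality [11], as used in [16], applied to the vectors $(K_x,1)\in\mathcal H\oplus\mathbb R$ with parameter $\tau/2$. Take $\tau=\eta$ in (6), and either set $c=0$ or minimize over $c$. For both problems this gives

$$(1-\gamma)\|u\|_\eta^2\le\|u\|_{*,n}^2+\eta\|u\|^2\le(1+\gamma)\|u\|_\eta^2.\tag{7}$$

## 3. Nyström type subsampling in a data-driven regularization

Let $V'$ be produced by a subsampling rule, and put $P=P_{V'}$ and $A=P\hat TP$. Fix $\tau\in[1/n,1]$. Let $\hat t_1\ge\dots\ge\hat t_N$ be the eigenvalues of $A$ exceeding $\tau$, with orthonormal eigenvectors $\hat e_j$. Then $N\le1/\tau$, and the vectors $\mathbf u_j=\hat t_j^{-1/2}S\hat e_j$ are orthonormal.

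Split $\{1,\dots,N\}$ into consecutive blocks $I_1,I_2,\dots$ with $|I_k|=k^4$, the last block possibly shorter. Let $\Pi_k$ be the orthogonal projector onto $\operatorname{span}\{\mathbf u_j:j\in I_k\}$. We estimate the noise in each block from the residuals of a Tikhonov approximant:

$$\mathbf r=\mathbf U-S(\lambda I+A)^{-1}PS^*\mathbf U,\qquad\lambda=\max\{\tau^{1/4},(n\tau)^{-1/2}\}.$$

Set

$$\pi_k=\frac1n\Big(k^3+\sum_i(\Pi_k)_{ii}r_i^2\Big),\qquad \hat c_k=\Big(1-\frac{\pi_k}{\|\Pi_k\mathbf U\|_n^2}\Big)_+,\tag{8}$$

with $\hat c_k=0$ if $\Pi_k\mathbf U=0$, and define

$$\tilde f=\sum_k\hat c_k\sum_{j\in I_k}\hat t_j^{-1/2}\langle\mathbf U,\mathbf u_j\rangle_n\hat e_j.\tag{9}$$

This is the regularized Nyström approximant of [12] with filter values $\hat c_k/\hat t_j$.

In this section we assume only (2) and $f=\sum f_je_j$ with $\|f\|\le R$. Put

$$\omega^2=\sum_jf_j^2\min\{\tau,\tau^2/t_j\}.$$

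We first compare the spectral subspaces of $A$ and $T$. The proof uses the classical series solution of a Sylvester equation [3, Chapter VII]. Related estimates for principal component regression, without subsampling, appear in [7].

**Proposition 2.** *Let $\gamma\in(0,1/4]$. For every $\alpha\ge\tau$ there is a random variable $Z_\alpha\ge0$, with $(\mathbb EZ_\alpha^s)^{1/s}\le C\sqrt{s/n}$ for $2\le s\le n\tau$, that has the following property. If (6) holds and $\Delta^2(V')\le\tau$, then some $g_\alpha\in\operatorname{span}\{\hat e_j:\hat t_j>\alpha\}$ satisfies*

$$\|S(f-g_\alpha)\|_n^2\le(1+C_0\gamma)\sum_{t_j<(1+\gamma)\alpha}t_jf_j^2+C(\omega^2+Z_\alpha^2).\tag{10}$$

*Moreover,*

$$\|S(f-g_\tau)\|_n^2+\tau\|f-g_\tau\|^2\le C(\omega^2+Z_\tau^2).\tag{11}$$

*Proof.* Put $\beta=(1+\gamma)\alpha$ and

$$u_k=\sum_{t_j\ge\beta}t_j^{-k}f_je_j\quad(k\ge0),\qquad Z_\alpha=\sum_{k\ge1}\alpha^{k-1/2}\|(T-\hat T)u_k\|.$$

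For $k\ge1$ we have $\|u_k\|\le R\beta^{-k}$ and $\|u_k\|_\rho\le R\beta^{1/2-k}$. Apply Proposition 1(a) to $u_k(x_i)K_{x_i}$. Since $s\le n\beta$, the $k$th term of $Z_\alpha$ has $L_s$ norm at most $C(\alpha/\beta)^{k-1/2}\sqrt{s/n}$. Summation gives the moment bound.

By (6) and $\Delta^2(V')\le\tau$, we have $\|S(I-P)\|^2\le2\tau$. Also $\|(I-P)u_k\|\le\sqrt\tau\|T^{-1/2}u_k\|$. Hence, for $k\ge0$,

$$\sqrt\tau\|(I-P)u_k\|\le\beta^{-k}\omega,\qquad\|S(I-P)u_k\|_n\le2\beta^{-k}\omega.\tag{12}$$

Let $E$ be the orthogonal projector onto the spectral subspace of $A|_{V'}$ for $[0,\alpha]$. Then $\|AE\|\le\alpha$ and $\|SE\|\le\sqrt\alpha$. From $u_{k-1}=Tu_k$ we get

$$Eu_{k-1}=E(T-\hat T)u_k+ES^*S(I-P)u_k+AEu_k,$$

and therefore

$$\|Eu_{k-1}\|\le\|(T-\hat T)u_k\|+2\sqrt\alpha\,\beta^{-k}\omega+\alpha\|Eu_k\|.$$

Since $\alpha^k\|u_k\|\to0$, iteration gives $\sqrt\alpha\|Eu_0\|\le Z_\alpha+2\omega/\gamma$.

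Take $g_\alpha=(P-E)u_0$, so that $u_0-g_\alpha=(I-P)u_0+Eu_0$. With (12) we obtain

$$\|S(u_0-g_\alpha)\|_n+\sqrt\tau\|u_0-g_\alpha\|\le C\omega+2Z_\alpha.$$

Next, $\tau\|f-u_0\|^2\le\|f-u_0\|_\rho^2+\omega^2$. So (6) gives

$$\|S(f-u_0)\|_n^2\le(1+2\gamma)\|f-u_0\|_\rho^2+\omega^2,$$

and (10) follows. For $\alpha=\tau$ we have $\|f-u_0\|_\rho^2\le\sum_{t_j<2\tau}t_jf_j^2\le4\omega^2$, which yields (11). □

The next statement concerns fixed orthonormal vectors $\mathbf u_j$. For arbitrary $\mathbf U,\mathbf r\in\mathbb R^n$, let $\Phi(\mathbf U,\mathbf r)=\sum_k\hat c_k\Pi_k\mathbf U$, with $\hat c_k$ given by (8).

**Proposition 3.** (a) *The map $\Phi$ satisfies*

$$\|\Phi(\mathbf U,\mathbf r)-\Phi(\mathbf U',\mathbf r')\|_n\le2\|\mathbf U-\mathbf U'\|_n+2\sqrt{N/n}\,\|\mathbf r-\mathbf r'\|_\infty.$$

(b) *Fix $\mathbf f,\mathbf e\in\mathbb R^n$ and $\gamma\in(0,1/4]$. Let $\xi_i$ be independent, centered and subject to (2). With confidence $1-\delta$, for all $1\ge w_1\ge\dots\ge w_N\ge0$,*

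$$\begin{aligned}\|\Phi(\mathbf f+\xi,\xi+\mathbf e)-\mathbf f\|_n^2\le{}&(1+C_0\gamma)\Big\|\mathbf f-\sum_jw_j\langle\mathbf f,\mathbf u_j\rangle_n\mathbf u_j\Big\|_n^2\\&+\frac{(1+\gamma)\sigma^2+C\|\mathbf e\|_\infty^2}{n}\sum_jw_j^2+\frac{C\ell^2}{n}.\end{aligned}$$

*Proof.* (a) Differentiation shows that $(z,a)\mapsto(1-a^2/\|z\|_n^2)_+z$ is 2-Lipschitz in each of $z$ and $a>0$. By the triangle inequality,

$$|\sqrt{\pi_k}-\sqrt{\pi_k'}|^2\le n^{-1}|I_k|\,\|\mathbf r-\mathbf r'\|_\infty^2.$$

Summing over the orthogonal blocks gives the claim.

(b) We use Euclidean norms and inner products. For block $k$, write $\Pi=\Pi_k$, $\theta=\Pi\mathbf f$, $z=\theta+\Pi\xi$, and

$$\ell_k=\ell+k,\qquad m_k=k^2\sqrt{\ell_k}+\ell_k,\qquad b_k=\sum_i\Pi_{ii}\mathbf e_i^2\le k^4\|\mathbf e\|_\infty^2.$$

Both $\Pi$ and its off-diagonal part have Frobenius norm at most $k^2$ and operator norm at most $1$. By Proposition 1(b) and a union bound, with confidence $1-\delta$ and for all $k$,

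$$|\Pi\xi|^2\le\sigma^2|I_k|+Cm_k,\qquad\Big|\sum_{i\ne i'}\Pi_{ii'}\xi_i\xi_{i'}\Big|\le Cm_k,$$

$$2\Big|\sum_i\Pi_{ii}\xi_i\mathbf e_i\Big|\le b_k+C\ell_k,\qquad|\langle\theta,\xi\rangle|\le C|\theta|\sqrt{\ell_k}.$$

Thus $G_k=|\Pi\xi|^2-n\pi_k$ satisfies

$$-2b_k-k^3-Cm_k\le G_k\le Cm_k-k^3.$$

Over $[0,1]$, the number $\hat c=\hat c_k$ minimizes

$$c^2|z|^2-2c(|z|^2-n\pi_k)=|cz-\theta|^2-|\theta|^2-2c(\langle\theta,\xi\rangle+G_k).$$

Consequently, for every $c\in[0,1]$,

$$|\hat cz-\theta|^2\le|cz-\theta|^2+2(\hat c-c)(\langle\theta,\xi\rangle+G_k)-(\hat c-c)^2|z|^2.\tag{13}$$

From $|\theta|^2=\langle\theta,z\rangle-\langle\theta,\xi\rangle$ we get $|\theta|\le|z|+C\sqrt{\ell_k}$. Hence $2|\hat c-c|\,|\langle\theta,\xi\rangle|\le(\hat c-c)^2|z|^2+C\ell_k$. Expanding $|cz-\theta|^2$ in (13) now gives

$$|\hat cz-\theta|^2\le(1+\gamma)(1-c)^2|\theta|^2+\sigma^2c^2|I_k|+C(m_k+k^3+b_k).\tag{14}$$

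Alternatively, take $c=0$ in (13) and use $2|\langle\theta,\xi\rangle|\le\gamma|\theta|^2+C\ell_k$. This gives

$$|\hat cz-\theta|^2\le(1+\gamma)|\theta|^2+2(Cm_k-k^3)_+.\tag{15}$$

The term $(Cm_k-k^3)_+$ vanishes unless $k=O(\sqrt\ell)$, and is then $O(\ell^{3/2})$. Its sum over $k$ is therefore $O(\ell^2)$.

Let $c_k$ be the largest weight in $I_k$, and let $L$ be the number of blocks with $c_k\ge\gamma$. Use (14) with $c=c_k$ for $k\le L$. Use (15) for $k>L$, where all $1-w_j\ge1-\gamma$. The terms with $|\theta|^2$, together with the part of $\mathbf f$ orthogonal to all $\mathbf u_j$, give the first term of the assertion.

All weights in $I_{k-1}$ are at least $c_k$, so

$$\sum_{k\le L}c_k^2|I_k|\le\sum_jw_j^2+L^4,\qquad L^5\le C\sum_jw_j^2.$$

The remaining terms total at most $C(L^4+\ell^2+L^5\|\mathbf e\|_\infty^2)$. Young's inequality bounds $CL^4$ by $\gamma\sigma^2\sum w_j^2$ plus a constant. Dividing by $n$ completes the proof. □

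We can now compare $\tilde f$ with every monotone filter of the unknown operator $T$.

**Theorem 1.** *Let $\varepsilon\in(0,1)$ and $q>1$. There is $C=C(\varepsilon,q,\sigma,B,R)$ with the following property. Let $h:[0,\infty)\to[0,1]$ be nondecreasing and $n\tau\ge C\log(3n/\delta)$. With confidence $1-\delta$, either $\Delta^2(V')>\tau$ or*

$$\begin{aligned}\|\tilde f-f\|_\rho^2+\frac\tau C\|\tilde f-f\|^2\le{}&(1+\varepsilon)\sum_j(1-h(t_j))^2t_jf_j^2\\&+\frac{(1+\varepsilon)\sigma^2+C\vartheta^2}{n}\sum_jh^2(qt_j)+C\omega^2+\frac{C\ell^2}n,\end{aligned}\tag{16}$$

*where $\vartheta=\|\lambda(\lambda I+T)^{-1}f\|+\tau^{1/4}$.*

*Proof.* Choose $\gamma\le1/4$ small in terms of $\varepsilon$, with $(1+\gamma)^2/(1-\gamma)\le q$. We use fewer than ten events, each of confidence $1-\delta/10$. Assume (6) and $\Delta^2(V')\le\tau$.

*Step 1: the residuals.* We have $\mathbf U=Sf+\xi-\zeta\mathbf 1$, where $\zeta=0$ in regression and $\zeta=n^{-1}\sum(f(x_i)+\xi_i)$ in ranking. Apply Proposition 1(b) to $\zeta$ and to the quadratic form $\|S^*\xi\|^2$, and Proposition 1(a) to $K_{x_i}\otimes K_{x_i}$. This gives

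$$|\zeta|+\|S^*\xi\|+\|T-\hat T\|\le C\sqrt{\ell/n}.$$

Hence $\|\mathbf r-\xi-Se\|_\infty\le C\lambda^{-1}\sqrt{\ell/n}$, where

$$e=f-(\lambda I+A)^{-1}P\hat Tf=(\lambda I+A)^{-1}\big(\lambda f-P\hat T(I-P)f\big).$$

Both $\|T-A\|$ and $\|\hat T(I-P)\|$ are at most $C\sqrt\tau$. The resolvent identity and $\lambda\ge\tau^{1/4}$ therefore give $\|Se\|_\infty\le\|e\|\le C\vartheta$. Since $N/n\le\lambda^2$, Proposition 3(a) yields

$$\|S\tilde f-\Phi(Sf+\xi,\xi+Se)\|_n^2\le C\ell/n.\tag{17}$$

The function $e$ does not depend on the outputs. So Proposition 3(b) applies conditionally on the inputs and on $V'$.

*Step 2: the weights.* Take $w_j=h((1+\gamma)\hat t_j)$. By (6) and the min–max principle, $\hat t_j\le(1+\gamma)t_j+\gamma\tau$. As $\hat t_j>\tau$, this implies $w_j\le h(qt_j)$.

We may assume $h=1$ on $(q,\infty)$. For $s\in(0,1)$, put

$$\beta_s=\sup\{t:(1-h(t))^2>s\},\qquad\alpha_s=\max\{\tau,\beta_s/(1+\gamma)\},$$

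with $\sup\emptyset=0$. If $(1-w_j)^2>s$, then $\hat t_j\le\alpha_s$. Integration in $s$ gives

$$\Big\|Sf-\sum_jw_j\langle Sf,\mathbf u_j\rangle_n\mathbf u_j\Big\|_n^2\le\int_0^1\operatorname{dist}^2\big(Sf,\operatorname{span}\{\mathbf u_j:\hat t_j>\alpha_s\}\big)\,ds.$$

If $t_j<(1+\gamma)\alpha_s$, then $t_j<2\tau$ or $(1-h(t_j))^2>s$. By (10), the integral is thus at most

$$(1+C_0\gamma)\sum_j(1-h(t_j))^2t_jf_j^2+C\omega^2+C\int_0^1Z_{\alpha_s}^2\,ds.$$

By Minkowski's inequality, $Z_\tau^2+\int_0^1Z_{\alpha_s}^2ds$ has $L_\ell$ norm at most $C\ell/n$. By Markov's inequality it is $O(\ell/n)$ with confidence $1-\delta/10$. Together with (17) and Proposition 3(b), this bounds $\|S(\tilde f-f)\|_n^2$ by the right side of (16), with $C_0\gamma$ in place of $\varepsilon$.

*Step 3: change of norm.* Since $\tilde f-g_\tau\in\operatorname{span}\{\hat e_j\}$, we have $\tau\|\tilde f-g_\tau\|^2\le\|S(\tilde f-g_\tau)\|_n^2$. By (11),

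$$\tau\|\tilde f-f\|^2\le4\|S(\tilde f-f)\|_n^2+C(\omega^2+\ell/n).$$

Now (6) gives

$$\|\tilde f-f\|_\rho^2+\gamma\tau\|\tilde f-f\|^2\le(1+C_0\gamma)\|S(\tilde f-f)\|_n^2+C(\omega^2+\ell/n),$$

and (16) follows. □

## 4. Nyström type subsampling with the exact minimax risk

Let $V$ be produced by an arbitrary subsampling rule. We compute $\tilde f$ on an auxiliary Nyström space $V'$ with $\tau=\tau_n$, and then pass to $V$:

$$\hat f=\arg\min_{g\in V}\big\{\|g-\tilde f\|_{*,n}^2+\eta\|g-\tilde f\|^2\big\}.\tag{18}$$

If $V'=V$ and $\eta>0$, then $\hat f=\tilde f$. The construction uses none of $\varphi$, $\sigma$, $B$ and $\rho_X$. When $\rho_X$ is known, one may instead take a minimizer $\hat f^\circ$ of $\|g-\tilde f\|_\eta$ over $V$.

Define the regularization level $\alpha_n$ and the resolution error $\Omega_n$ by

$$\psi^2(\alpha_n)=\mathcal R_n(d_n),\qquad\Omega_n=\tau_n^2\sup_{t\ge\tau_n}\frac{\varphi^2(t)}t.$$

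We require of the auxiliary stage that

$$\tau_n\to0,\quad\frac{n\tau_n}{\log n}\to\infty,\quad\mathbb P(\Delta^2(V')>\tau_n)\le n^{-6},\quad\Omega_n=o(\mathcal R_n(d_n)).\tag{19}$$

If $\varphi(t)=O(\sqrt t)$, as in [12, Theorem 3], then $\tau_n=n^{-1/2}$ gives $\Omega_n=O(1/n)$. The last requirement is then automatic.

**Theorem 2.** *Consider either regression or ranking.*

(i) *If $\eta_n\le\alpha_n$, in particular if $\eta_n=0$, then*

$$\inf_g\sup_{\rho\in\mathcal M}\mathbb E\|g-f\|_\eta^2\ge(1-o(1))\,\mathcal R_n(d_n).$$

*The infimum is over all estimators with values in $V$. They may use the full kernel matrix, $\rho_X$, $\varphi$ and $\sigma$.*

(ii) *Assume (A) or (B), (19), $\eta_n=o(\tau_n)$ and $n\eta_n/\log n\to\infty$. Then*

$$\sup_{\rho\in\mathcal M}\mathbb E\|\hat f-f\|_\eta^2\le(2+o(1))\,\mathcal R_n(d_n).$$

(iii) *Assume in addition that*

$$\mathbb E\Delta^2(V)=o(\alpha_n),\quad\text{or } V\text{ is a plain Nyström space with }m\alpha_n\to\infty.\tag{20}$$

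*Then*

$$\sup_{\rho\in\mathcal M}\mathbb E\|\hat f-f\|_\eta^2\ \sim\ \inf_g\sup_{\rho\in\mathcal M}\mathbb E\|g-f\|_\eta^2\ \sim\ \mathcal R_n(d_n).$$

*With $\hat f^\circ$ in place of $\hat f$, parts (ii) and (iii) hold without the assumption $n\eta_n/\log n\to\infty$. In particular, they hold for $\eta_n=0$.*

The upper bounds rest on the following lemma. It shows that the smoothest components of the target, which cause the subsampling error, do not contribute to the leading bias term.

**Lemma 1.** *Assume (A) or (B), $\tau_n\to0$ and $n\tau_n/\log n\to\infty$. Let $\varepsilon\in(0,1/2)$. The following holds for all large $n$, all $\mu>0$, and all $\rho\in\mathcal M$ with $f=\varphi(T)v$, $v=\sum v_je_j$, $\|v\|\le1$. If $n\tau_n\ge C\log(3n/\delta)$, then with confidence $1-\delta$ either $\Delta^2(V')>\tau_n$ or the left side of (16) is at most*

$$(1+C_0\varepsilon)\Big(\mu^2\sum_{a_j\le2\mu/\varepsilon}v_j^2+F_n(\mu)\Big)+C\Omega_n+\frac{C\ell^2}n.$$

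*Proof.* Put $\mu'=(1+\varepsilon)\mu$. We claim that some $q>1$, independent of $\mu$, satisfies

$$\sum_j\Big(1-\frac{\mu'}{\psi(qt_j)}\Big)_+^2\le(1+\varepsilon)\sum_j\Big(1-\frac\mu{a_j}\Big)_+^2+C.\tag{21}$$

Under (A), take $q^{p+1/2}=1+\varepsilon$, so that $\psi(qt)\le(1+\varepsilon)\psi(t)$. Under (B), choose $q$ with $M(t/q)\le(1+\varepsilon)M(t)+C$ for all $t>0$. Integrating this inequality over the level sets of $(1-\mu/\psi)_+^2$ gives (21).

Apply Theorem 1 with this $q$, with $R=\varphi(1)$, and with

$$h(t)=\begin{cases}(1-\mu'/\psi(t))_+,&\psi(t)\le\mu'/\varepsilon,\\1,&\psi(t)>\mu'/\varepsilon.\end{cases}$$

The quantity $(1-h(t_j))a_j$ is at most $\mu'$ and vanishes for $a_j>2\mu/\varepsilon$. This bounds the first sum in (16). The second is bounded by (21), since $h\le(1-\varepsilon)^{-1}(1-\mu'/\psi)_+$. Finally, $\omega^2\le\Omega_n$ and

$$\vartheta\le\sup_t\frac{\lambda\varphi(t)}{\lambda+t}+\tau_n^{1/4}\to0.\qquad\square$$

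*Proof of Theorem 2.* Write $d=d_n$, $\mathcal R=\mathcal R_n(d)$ and $\mu=\max\{d,\mu_n\}$, so that $\mathcal R=\mu^2+F_n(\mu)$. Fix $\varepsilon\in(0,1/3)$.

*Lower bound.* The admissible targets form an ellipsoid in $L_2(\rho_X)$ with orthonormal principal directions $\phi_j$. In regression its semi-axes are $a_j$. In ranking it is the section of $W$ by $\int f\,d\rho_X=0$, so its semi-axes lie in $[a_{j+1},a_j]$. Using these in (4) changes $\mathcal R$ by at most $\sigma^2/n=o(\mathcal R)$. In this part of the proof we do so and keep the notation.

Put $h_j=(1-\mu/a_j)_+$ and

$$s_j^2=\frac{\sigma^2}n\frac{h_j}{1-h_j},\qquad b=\sum_j\frac{s_j^2}{a_j^2}=-\frac{F_n'(\mu)}{2\mu}.$$

Optimality of $\mu$ gives $b\le1$, with equality if $\mu>d$. Since $\sigma^2n^{-1}\sum h_j(1-h_j)=b\mu^2$, we obtain

$$\mathcal R=(1-b)d^2+\frac{\sigma^2}n\sum_jh_j.\tag{22}$$

The last term is at most $\mathcal R_n(0)$, by (22) for $d=0$ and $\mu\ge\mu_n$.

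Guided by (22), we take $f=f_0+f_1$, where $f_0$ is hard to approximate and $f_1$ is hard to estimate. Choose an admissible $f_*$ with $D^2(f_*)\ge(1-\varepsilon)d^2$, and put

$$f_0=\sqrt{(1-\varepsilon)(1-b)}\,f_*.$$

Fix an integer $k$ and let $J=\{j:h_j>0,\ s_j^2\le a_j^2/k\}$. At most $k$ indices with $h_j>0$ lie outside $J$.

Let $\chi_j$ be i.i.d. with a smooth symmetric density supported in some $[-G,G]$, with variance at most $1$ and Fisher information at most $1+\varepsilon$. A smoothly truncated and rescaled Gaussian has these properties. Set

$$f_1=\sum_{j\in J}\theta_j\phi_j,\qquad\theta_j=\tilde s_j\chi_j,\qquad\tilde s_j^2=(1-\varepsilon)\min\Big\{s_j^2,\frac{\sigma^2}{\varepsilon n}\Big\}.$$

The constants below do not depend on $k$. The squared ellipsoid norm of $f_0+f_1$ has mean at most $1-\varepsilon$ and variance at most $(2G^4+8)/k$. Hence $\mathbb P(f\notin W)\le C/k$.

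Since $\tilde s_j^2\le2\sigma^2h_j/(\varepsilon n)$, we always have

$$\|f_1\|_\rho^2\le G^2\sum\tilde s_j^2\le C\mathcal R_n(0).$$

Also $f_1\in GW$. Splitting the spectrum at any $t>0$ gives

$$\|f_1\|^2\le t^{-1}\|f_1\|_\rho^2+G^2\varphi^2(t).$$

Thus $\sup_x|f_1(x)|\to0$, uniformly over the prior. Taking $t=\eta\le\alpha_n$ when $\eta>0$ also shows $\|f_1\|_\eta^2\le C\mathcal R$.

Let $y=f_0(x)\pm\sigma$ with probabilities $\frac12(1\pm f_1(x)/\sigma)$. For large $n$ this model has bounded outputs, has target $f$, and satisfies (2). Its Fisher information for $\theta_j$ is

$$n\int\frac{\phi_j^2}{\sigma^2-f_1^2}\,d\rho_X\le\frac{(1+\varepsilon)n}{\sigma^2}.$$

The van Trees inequality [6] bounds the Bayes risk from below by the reciprocal of the sum of the mean Fisher information and the prior information. Apply it conditionally on the other coordinates. For any estimator $\hat\theta_j$,

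$$\mathbb E(\hat\theta_j-\theta_j)^2\ge\frac1{(1+\varepsilon)(n\sigma^{-2}+\tilde s_j^{-2})}\ge(1-3\varepsilon)\frac{\sigma^2}nh_j.\tag{23}$$

Now let $g$ be an estimator with values in $V$. Let $g_0$ be a best $\|\cdot\|_\eta$-approximation of $f_0$ in $V$, and $w=f_0-g_0$. Since $w$ is orthogonal to $V$,

$$\|g-f\|_\eta^2=\|g-g_0-f_1\|_\eta^2+\|w\|_\eta^2+2\langle f_1,w\rangle_\eta.$$

Let $\hat\theta_j$ be $\langle g-g_0,\phi_j\rangle_\rho$, truncated to $[-G\tilde s_j,G\tilde s_j]$. In ranking the $\phi_j$ have mean zero. So in both problems Bessel's inequality gives

$$\|g-f\|_\eta^2\ge\Lambda:=\sum_{j\in J}(\hat\theta_j-\theta_j)^2+\|w\|_\eta^2+2\langle f_1,w\rangle_\eta.$$

The subsampling rule ignores the outputs, so $w$ is independent of the centered function $f_1$. The last term therefore has mean zero. Moreover,

$$(1-\varepsilon)^2(1-b)d^2\le\mathbb E\|w\|_\eta^2\le d^2.$$

By (22) and (23), $\mathbb E\Lambda\ge(1-3\varepsilon)\mathcal R-k\sigma^2/n$. Since $\Lambda\le C\mathcal R+2\|w\|_\eta^2$, independence also gives $\mathbb E[\Lambda;f\notin W]\le C\mathcal R/k$. Therefore

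$$\sup_{\rho\in\mathcal M}\mathbb E\|g-f\|_\eta^2\ge\mathbb E[\Lambda;f\in W]\ge\Big(1-3\varepsilon-\frac Ck\Big)\mathcal R-\frac{k\sigma^2}n.$$

Letting $n\to\infty$, then $k\to\infty$, and then $\varepsilon\to0$ proves (i).

*Upper bounds.* The map (18) is an orthogonal projection for the middle norm in (7). On the event (7) with $\gamma=\varepsilon$, Pythagoras' theorem gives

$$\|\hat f-f\|_\eta^2\le\frac{1+\varepsilon}{1-\varepsilon}\Big(\min_{g\in V}\|f-g\|_\eta^2+\|\tilde f-f\|_\eta^2\Big).\tag{24}$$

For $\hat f^\circ$ this holds without (7). Since $\eta_n=o(\tau_n)$, the last term is bounded by the left side of (16) for large $n$.

We integrate the tail bound of Lemma 1 over $\delta\ge n^{-6}$. The remaining event, including failure of (7) or of $\Delta^2(V')\le\tau_n$, has probability $O(n^{-6})$. On it we use

$$\|\tilde f\|^2\le\|\mathbf U\|_n^2/\tau_n,\qquad\|\hat f\|^2\le2\|\tilde f\|^2/\eta_n,\qquad\|\hat f^\circ\|_\eta\le\|\tilde f\|_\eta.$$

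These bound the loss by $Cn^2(1+\|\mathbf U\|_n^2)$. As $\mathbb E\|\mathbf U\|_n^4\le C$, that event contributes $O(1/n)$ by the Cauchy–Schwarz inequality.

Write $v=v'+v''$, where $v''$ contains the coordinates with $a_j\le2\mu/\varepsilon$. We have shown that, uniformly over $\mathcal M$ and for either estimator,

$$\mathbb E\|\hat f-f\|_\eta^2\le(1+C_0\varepsilon)\big(D^2(f)+\mu^2\|v''\|^2+F_n(\mu)\big)+o(\mathcal R).\tag{25}$$

Since $D^2(f)\le d^2\le\mathcal R$, this proves (ii).

For (iii), note that $\Omega_n\ge\psi^2(\tau_n)$, so (19) gives $\tau_n\le\alpha_n$ eventually. Then $\Omega_n\ge(\tau_n/\alpha_n)^2\mathcal R$. Hence both $\tau_n$ and $\eta_n$ are $o(\alpha_n)$, and in particular (i) applies. We claim that

$$\sup_{\|u\|\le1}D^2(u)=o(\alpha_n).\tag{26}$$

In the first case of (20), this follows from $D^2(u)\le(\mathbb E\Delta^2(V)+\eta)\|u\|^2$.

In the second case the centers are i.i.d. from $\rho_X$, and we use the standard Kaczmarz argument. Let $u_i$ be the residual of $u$ after $\mathcal H$-orthogonal projection onto the first $i$ kernel sections. Then

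$$\|u_{i+1}\|^2\le\|u_i-u_i(\tilde x_{i+1})K_{\tilde x_{i+1}}\|^2\le\|u_i\|^2-u_i(\tilde x_{i+1})^2.$$

Thus $\sum_{i=0}^{m-1}\mathbb E\|u_i\|_\rho^2\le\|u\|^2$. It follows that $D^2(u)\le(m^{-1}+\eta)\|u\|^2$, which proves (26).

Put $f'=\varphi(T)v'$ and $f''=\varphi(T)v''$. If $\psi(t)\le2\mu/\varepsilon$, then $\varphi^2(t)\le4\mathcal R/(\varepsilon^2\alpha_n)$. Indeed, use monotonicity of $\varphi$ for $t\le\alpha_n$, and $\varphi^2(t)=\psi^2(t)/t$ for $t>\alpha_n$. So (26) gives $D(f'')=o(\sqrt{\mathcal R})$. In regression $D(f')\le d\|v'\|$, and therefore

$$D(f)\le d\|v'\|+o(\sqrt{\mathcal R}).\tag{27}$$

In ranking the same argument applies if all $e_j$ have mean zero. Otherwise fix $e_i$ with nonzero mean, and put $c=\int f''d\rho_X/\int e_i\,d\rho_X=O(\mu)$. The function $f'+ce_i$ has mean zero, so

$$D(f)\le d(\|v'\|+C\mu)+D(f'')+C\mu D(e_i).$$

The sequence $\alpha_n$ is bounded, so $d$ and $D(e_i)$ tend to zero by (26). Thus (27) holds in ranking too.

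Finally, $d^2\|v'\|^2+\mu^2\|v''\|^2\le\mu^2$. Substituting (27) in (25) gives the bound $(1+C_0\varepsilon+o(1))\mathcal R$. Together with (i), this proves (iii). □

With $d=0$ and $f_0=0$, the proof of (i) shows that $\mathcal R_n(0)$ is an asymptotic lower bound for unrestricted estimators. Theorem 2 and (5) then give the following criterion.

**Corollary 1.** *Under the assumptions of Theorem 2(ii), the minimax risk over $V$ is $O(\mathcal R_n(0))$ if and only if $d_n^2=O(\mathcal R_n(0))$. If (20) also holds, it is $(1+o(1))\mathcal R_n(0)$ if and only if*

$$d_n\le\mu_n+o\big(\sqrt{\mathcal R_n(0)}\big).$$

Lemma 1 with $\mu=\mu_n$ gives a bound with prescribed confidence that uses a single subsample.

**Corollary 2.** *Let $\varphi(t)=O(\sqrt t)$, assume (A) or (B), and take $\tau=n^{-1/2}$. For each $\varepsilon>0$ there is $C$ such that the following holds for large $n$, all $\rho\in\mathcal M$ and $\log(3/\delta)\le\sqrt n/C$. With confidence $1-\delta$, either $\Delta^2(V')>n^{-1/2}$ or*

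$$\|\tilde f-f\|_*^2\le(1+\varepsilon)\mathcal R_n(0)+\frac Cn\log^2\frac3\delta.$$

**Remark 1.** The hypotheses of [12, Theorem 3] give $\varphi(t)\le t$, condition (A), and $\Delta^2\le\varphi^2(\alpha)\le\alpha\varphi(\alpha)=n^{-1/2}$. So Corollary 2 applies, after rescaling $\varphi$ to account for the radius of the source set.

Moreover, taking $\mu=\psi(\alpha)$ in (4) gives, for every $\alpha>0$,

$$\mathcal R_n(0)\le\alpha\varphi^2(\alpha)+\frac{\sigma^2M(\alpha)}n,\qquad M(\alpha)\le\min\{\alpha^{-1},2\mathcal N(\alpha)\},$$

where $\mathcal N(\alpha)=\operatorname{tr}T(\alpha I+T)^{-1}$. This recovers the rate of that theorem and the capacity-dependent rates, now with the optimal constant and without knowledge of $\varphi$.

**Remark 2.** If $V'$ has $m'$ centers and $m,m'\le n$, then (9) and (18) cost $O(n(m+m')^2)$ operations. Prediction uses only the $m$ centers of $V$. Corollary 1 concerns these centers, whereas the training cost also depends on $m'$.

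For plain subsampling, [16, Lemma 6] gives the probability bound in (19) when

$$m'\ge C_0(1+\mathcal N_\infty(\tau_n))\log n,\qquad\mathcal N_\infty(\tau)=\sup_x\langle K_x,(\tau I+T)^{-1}K_x\rangle.$$

Suppose, as in [12], that $\sup_x\|T^{-s/2}K_x\|<\infty$ for some $s\in(0,1]$. With $\tau_n=n^{-1/2}$ and $m\le m'$, the total cost is then $O(n^{2-s}\log^2n)$. This is subquadratic for every such $s$ and every $\varphi=O(\sqrt t)$.

**Remark 3.** Suppose $\eta_n=o(\mathcal R_n(d_n))$. This holds for $\eta_n=n^{-1}\log^2n$ when the $a_j$ decay polynomially. The term $\eta\|g-f\|^2$ is then negligible for every estimator with bounded $\mathbb E\|g\|^2$. Hence, under the assumptions of Theorem 2(iii), no such estimator in $V$ has asymptotically smaller worst-case excess risk than $\hat f$.

We close with two examples, in both of which $\eta_n=n^{-1}\log^2n$ and $\tau_n=n^{-1/2}$.

**Example 1: the critical number of centers.** Consider regression on the circle with uniform $\rho_X$. Let

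$$K(x,x')=\sum_{k\in\mathbb Z}\kappa_ke^{2\pi ik(x-x')},\qquad\kappa_k=c(1+|k|)^{-b},$$

where $b>1$ and $\sum\kappa_k=1$. Take $\varphi(t)=t^r$ with $r>1/2$, and put $\beta=b(r+1/2)$ and $a=2^\beta c^{r+1/2}$. Then $a_j\sim aj^{-\beta}$. Evaluating (4) by a Riemann sum gives

$$\mathcal R_n(0)\sim(2\beta+1)\mu_n^2\sim\big((2\beta+1)a^2\big)^{\frac1{2\beta+1}}\Big(\frac{\beta\sigma^2}{(\beta+1)n}\Big)^{\frac{2\beta}{2\beta+1}}.$$

Take $m\to\infty$ equispaced centers with $\eta_nm^b\to0$. The space $V$ is spanned by the orthogonal functions $\sum_l\kappa_{k+lm}e^{2\pi i(k+lm)x}$, $-m/2<k\le m/2$. Frequencies outside this range contribute $o(m^{-b})$ to $d_n$.

For $k$ in this range, put $S_k=\sum_{l\ne0}\kappa_{k+lm}^2=O(m^{-2b})$. The squared distance from $e^{2\pi ikx}$ to $V$ lies between $S_k/(\kappa_k^2+S_k)$ and $(S_k+O(\eta_nm^{-b}))/\kappa_k^2$. Multiplying by $\kappa_k^{2r+1}$ and maximizing over $k$ gives

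$$d_n^2\sim\Gamma m^{-2b},\qquad\Gamma=2c^{2r+1}\sum_{l\ge1}l^{-2b}.$$

A function orthogonal to $V$ in $\mathcal H$ vanishes on the grid, so its Fourier coefficients sum to zero in each residue class. The Cauchy–Schwarz inequality then gives $\Delta^2(V)=O(m^{-b})$.

Put $m_n^*=(\Gamma/\mu_n^2)^{1/(2b)}$ and let $m/m_n^*\to z\in(0,\infty)$. Condition (20) holds because $r>1/2$. By Theorem 2, the ratio of the minimax risk over $V$ to $\mathcal R_n(0)$ tends to

$$\begin{cases}1,&z\ge1,\\[1mm]\dfrac{z^{-2b}+2\beta z^{b/\beta}}{2\beta+1}>1,&z<1.\end{cases}$$

Thus $m_n^*$ equispaced centers lose nothing to first order, while any smaller fixed fraction of that number does.

**Example 2: conditions on $\Delta$ can be too strong by a power of $n$.** Consider ranking on $\mathbb N$ with $K(i,j)=(1+\delta_{ij})/2$, masses $p_i=ci^{-b}$, $b>1$, and $\varphi(t)=t^r$, $r\ge1$. Use plain subsampling.

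An admissible target has the form $\sum p_iu(i)K_i$ with $|u(i)|\le1$. Keeping only the sampled terms gives

$$d_n^2\le\sum_ip_i^3(1-p_i)^m+\eta_n=O(m^{-3+1/b})+\eta_n.$$

Here $t_j\ge p_j/2$, so $\eta_n=o(\mathcal R_n(0))$. Also $\alpha_n\ge\mathcal R_n(0)^{1/3}$. By Theorem 2, the exact constant is retained as soon as

$$m\,\mathcal R_n(0)^{1/(3-1/b)}\to\infty.$$

On the other hand, $\mathbb E\dim V=O(m^{1/b})$. Hence $\Delta^2(V)\ge t_{\dim V+1}\ge1/(Cm)$ with probability at least $1/2$. The condition $\Delta^4=O(\mathcal R_n(0))$ needed in the bound of [8] therefore requires $m$ of order at least $\mathcal R_n(0)^{-1/2}$, which is larger by a power of $n$.
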